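# Attaining the Neyman Bound without Learning the Neyman Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an adaptive experiment with covariates can approach the minimized semiparametric efficiency bound for the average treatment effect (ATE). The standard approach estimates the Neyman allocation and follows it, so its regret inherits the error of that estimate. We show that this error can be avoided. Suppose that the outcome means and variances have Hölder smoothness $s$ and $\beta$ in dimension $d$. For all $s\le d$ and $\beta>0$, the minimax regret over all sequential designs and all estimators is of exact order
$$T^{-1+d/\max(2\beta+d,\,2s)}+T^{-2\min(s,\beta)/d}.$$
When $s>\beta+d/2$, this is polynomially faster than the Neyman allocation can be estimated. At fine scales, our experiment favors the arm with the *lower* estimated variance, and we prove that such a reversal is necessary. The effect also appears at first order: we attain the efficiency bound uniformly over a model in which the Neyman allocation has no uniformly consistent estimator.

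## 1 Introduction

An experimenter who sees early outcomes can use them to assign later units more efficiently. For estimating an average effect, the accepted way to do so is to estimate the conditional variances of the outcomes and give more units to the noisier arm. With known variances this rule is the Neyman allocation, and it minimizes the semiparametric efficiency bound.

This paper asks how much is lost because the variances are unknown. Let $Y(1),Y(0)$ be potential outcomes and $X$ a vector of covariates. The target is
$$\theta=\mathbb E[Y(1)-Y(0)].$$
An *experiment* on $T$ i.i.d. units has two phases.

- **Step 1. Treatment-assignment phase.** In round $t$, the experimenter sees $X_t$, chooses $A_t\in\{0,1\}$ using $X_t$, the past and external randomization, and observes $Y_t=Y_t(A_t)$.
- **Step 2. ATE-estimation phase.** The experimenter reports an estimate $\widehat\theta$.

Kato, Ishihara, Honda and Narita (2020) combine an estimated Neyman allocation with their adaptive augmented inverse probability weighting (A2IPW) estimator. They prove first-order efficiency and bound the *regret*, the excess mean squared error over an oracle experiment, by the errors of the nuisance estimates. We study the smallest regret that any experiment can guarantee, and obtain four results.

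1. We determine the minimax regret up to constants whenever the smoothness $s$ of the means is at most $d$, and in two further ranges.
2. For $s\le d$, A2IPW experiments are rate-optimal exactly when $\beta\le s\le\beta+d/2$, where $\beta$ is the smoothness of the variances.
3. The efficiency bound can be attained uniformly even when the Neyman allocation cannot be learned and every A2IPW experiment has nonvanishing regret.
4. For $\beta<d/2$, any experiment that beats the rate of learning the allocation must, in some populations, favor the less noisy arm.

### 1.1 Related Work

The efficiency bound is due to Hahn (1998). Adaptive designs that minimize it are developed by Hahn, Hirano and Karlan (2011), Kato et al. (2020) and Cook, Mishler and Ramdas (2024). Armstrong (2022) shows that no design improves on it in the local asymptotic sense. Regret rates without covariates, with prespecified groups, or with linear adjustment are studied by Dai, Gradu and Harshaw (2023), Neopane, Ramdas and Singh (2024), Noarov et al. (2025) and Chen et al. (2025).

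The closest work is Li and Simchi-Levi (2026); see also Li, Simchi-Levi and Zhao (2024). They give a second-order rate for batched regression adjustment, with a lower bound that matches it up to logarithms in their model. They also combine a learned propensity with online covariate balancing. Both designs learn the optimal propensity and then follow it. We let the two smoothness indices vary separately and show that following the learned propensity can be the wrong strategy.

Our design for rough means belongs to the balancing literature (Cytrynbaum, 2026; Li and Simchi-Levi, 2026) and uses a theorem of Kulkarni, Reis and Rothvoss (2024). Our design for smooth means uses calibration weights (Deville and Särndal, 1992). It also uses a principle of classical optimal design: in a linear model with known variances, precise observations are the more valuable ones (Elfving, 1952). The new point is that inconsistent variance estimates recover enough of this gain to pay for not knowing the Neyman allocation. Our lower bounds combine the van Trees inequality (Gill and Levit, 1995) with an information-loss calculation in the spirit of Efron (1975).

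### 1.2 Organization

Section 2 defines the model and the regret. Section 3 constructs the experiments, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Semiparametric Efficiency Bound and Minimax Regret

### 2.1 Model

Write $f_a(x)=\mathbb E[Y(a)\mid X=x]$, $v_a(x)=\sigma_a^2(x)=\operatorname{Var}(Y(a)\mid X=x)$ and $\tau=f_1-f_0$. The Hölder ball $H(s,L)$ contains the functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

**Assumption 1.** For fixed $s,\beta>0$, $L\ge1$, $0<\underline c\le1\le\bar c$ and $0<\underline v\le1/4$:

1. $X$ has a density on $[0,1]^d$ with values in $[\underline c,\bar c]$;
2. $|Y(a)|\le1$ and $v_a\ge\underline v$;
3. $f_a\in H(s,L)$;
4. $v_a\in H(\beta,L)$.

Let $\mathcal P$ be the set of these populations. The density is unknown and need not be smooth.

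### 2.2 Efficient Treatment-Assignment Probability and Regret

For positive $q_1,q_0$ with $q_1+q_0=1$,
$$\frac{v_1}{q_1}+\frac{v_0}{q_0}=(\sigma_1+\sigma_0)^2+q_1q_0\Big(\frac{\sigma_1}{q_1}-\frac{\sigma_0}{q_0}\Big)^2.\tag{1}$$
Hence the Neyman allocation is $\pi^*=\sigma_1/(\sigma_1+\sigma_0)$, and the minimized efficiency bound is
$$V^*(P)=\mathbb E[(\sigma_1+\sigma_0)^2(X)]+\operatorname{Var}\tau(X).$$
We define the regret of an experiment by
$$R_T(P)=T\,\mathbb E_P(\widehat\theta-\theta)^2-V^*(P).$$
This is $T$ times the regret of Kato et al. (2020).

An *A2IPW experiment* chooses any functions $\pi_t\in(0,1)$ and $\widehat f_{a,t}$ from the past and treats with probability $\pi_t(X_t)$. It reports the average of
$$\frac{A_t(Y_t-\widehat f_{1,t})}{\pi_t}-\frac{(1-A_t)(Y_t-\widehat f_{0,t})}{1-\pi_t}+\widehat f_{1,t}-\widehat f_{0,t},$$
with all functions evaluated at $X_t$. These scores, centered at $\theta$, are martingale differences. Computing their variances and using (1) gives
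$$R_T=\frac1T\sum_t\mathbb E\,\frac{(\sigma_1+\sigma_0)^2(\pi_t-\pi^*)^2+\{(1-\pi_t)(\widehat f_{1,t}-f_1)+\pi_t(\widehat f_{0,t}-f_0)\}^2}{\pi_t(1-\pi_t)}.\tag{2}$$

## 3 Rate-Optimal Adaptive Experiments

In (2), noise in $\pi_t$ is costly because $\pi_t$ also determines the weights. We separate these roles. Suppose that arm $a$ has weight $1/q_a$, but treatment is assigned with probability $q_1+u$. Outcome noise then contributes the variance
$$\mathbb E\Big[\frac{v_1}{q_1}+\frac{v_0}{q_0}\Big]+\mathbb E[uD],\qquad D=\frac{v_1}{q_1^2}-\frac{v_0}{q_0^2}.$$
By (1), the first term exceeds its optimum by $O(\mathbb ED^2)$. The second is *linear* in the tilt $u$. A tilt with mean close to $-\lambda D$, for a large constant $\lambda$, therefore cancels the loss however noisy it is. The tilt also confounds treatment with $X$, and the construction must control the resulting bias.

Let $\mathcal F$ be the polynomials of degree at most $\lceil s\vee\beta\rceil$, and let $J=\dim\mathcal F$. On any cube, $\varphi_1,\dots,\varphi_J$ denote the monomials rescaled from the unit cube. Batch $j$ ends at round $T_j=\lfloor2^{j-\bar j}T\rfloor$, for $j=0,\dots,\bar j$, and has size $n_j$. Batch 0 uses fair coins and weights $\gamma_t=2$.

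### 3.1 Step (1): Treatment-Assignment Phase

We first describe the *tilted experiment*. It sets $A_t=\mathbb 1[U_t\le p(X_t)]$, with independent uniform $U_t$. The function $p$ is fixed within each batch and takes values in $[\pi_0,1-\pi_0]$, where $\pi_0=\underline v/12$. Call a unit *forced* if $U_t\le\pi_0$ or $U_t>1-\pi_0$. The arm of a forced unit does not depend on $p$.

Consider a batch of size $n$. Divide $[0,1]^d$ into $k$ equal dyadic cubes, called *blocks*. Subdivide these into dyadic *cells* of volume in $[m/n,2^dm/n)$, where $m$ is a constant. Split the earlier rounds into three equal folds and keep their forced units. Proceed separately in each block, using fixed defaults if a fit is undefined.

**(a) Means.** Regress the arm-$a$ outcomes of fold 1 on $\mathcal F$ and truncate the fit to $[-1,1]$, obtaining $\widehat f_a$. For the other folds, put $e=Y-\widehat f_A(X)$.

**(b) Weights.** Let $\widetilde\sigma_a^2$ be the arm-$a$ average of $e^2$ in fold 2, truncated to $[\underline v,1]$. Put $\widetilde g_a=\widetilde\sigma_a(\widetilde\sigma_1+\widetilde\sigma_0)$. For $g=(g_1,g_0)\in\mathcal F^2$, write
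$$G=g_1+g_0,\qquad q_a=g_a/G.$$
For a small constant $\kappa\le\underline v$, choose $g$ with $\|g-\widetilde g\|_\infty\le\kappa/2$ to minimize
$$\max_{a,i}\Big|\text{arm-}a\text{ average in fold 2 of }\ \varphi_i(X)\{e^2/q_a^2(X)-G(X)\}\Big|.\tag{3}$$
The constraint ensures $\underline v\le g_a\le3$, and so $q_a\ge2\pi_0$.

**(c) Tilt.** Fix $J$ disjoint small subcubes of the unit cube such that interpolation in $\mathcal F$, at any one point from each, has uniformly bounded Lagrange polynomials. Small neighborhoods of a unisolvent set have this property. Rescale these subcubes to each cell.

Fix an odd integer $\nu$. A cell is *complete* if each of its subcubes contains at least $\nu$ units of each arm from fold 3. In a complete cell, for $l\le\nu$, let $\widetilde v_{a,l}\in\mathcal F$ interpolate $e^2$ at the $l$-th arm-$a$ unit of each subcube. The functions
$$W_l=\widetilde v_{1,l}/q_1^2-\widetilde v_{0,l}/q_0^2$$
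are bounded by a constant $\bar W$. Let $\operatorname{Maj}(z_1,\dots,z_\nu)$ be the expected majority of independent signs with means $z_l$. Set
$$u=-\pi_0\operatorname{Maj}(W_1/\bar W,\dots,W_\nu/\bar W)$$
on complete cells and $u=0$ elsewhere. Assign the batch with $p=q_1+u$.

Each value of $u$ compares the arms on a bounded number of nearby outcomes and favors the arm that looks less noisy.

### 3.2 Step (2): ATE-Estimation Phase

Within each batch and block, give a unit in arm $a$ the weight
$$\gamma_t=1/q_a(X_t)+\psi_a(X_t)/q_a^2(X_t),$$
where $\psi_a\in\mathcal F$ solves
$$\sum_{t:A_t=a}\gamma_t\varphi(X_t)=\sum_t\varphi(X_t)\qquad\text{for all }\varphi\in\mathcal F.\tag{4}$$
We make this correction only in *regular* blocks. These are blocks with at most $2\bar cn/k$ units in which $\sum_{A_t=a}\varphi^2(X_t)\ge c_0(n/k)\|\varphi\|_\infty^2$ for both arms and all $\varphi\in\mathcal F$, where $c_0$ is a small constant. In other blocks, $\psi_a=0$. With $S_t=2A_t-1$, the estimator is
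$$\widehat\theta=\frac1T\sum_{t=1}^TS_t\gamma_tY_t.\tag{5}$$

### 3.3 An Experiment for Rough Means

When the means are rough, we use a *balanced experiment*. In each batch, $q_1=1-q_0$ is a plug-in estimate of $\pi^*$ from the preceding batch. Assignments have marginal probabilities $q_1(X_t)$ and are correlated online to balance piecewise polynomials at all scales. The estimator is (5) with $\gamma_t=1/q_{A_t}(X_t)$. Appendix C.2 gives the details.

## 4 Theoretical Results about the Regret

All statements hold for sufficiently large $T$. Constants depend only on $d$ and the constants of Assumption 1.

### 4.1 Minimax Regret

**Theorem 1 (Minimax regret).** With the infimum taken over all experiments,
$$\inf\sup_{P\in\mathcal P}R_T(P)\gtrsim T^{-1+d/\max(2\beta+d,\,2s)}+T^{-2(s\wedge\beta)/d},$$
$$\inf\sup_{P\in\mathcal P}R_T(P)\lesssim T^{-1+d/\max(2\beta+d,\,s+(s\wedge d))}+T^{-2(s\wedge\beta)/d}.$$
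The bounds have the same order if $s\le d$, or $s\le\beta+d/2$, or $\beta\le sd/(2s+2d)$.

The proof is in Appendices B–D. The exponent has the following interpretation. Tilting at spatial scale $h$ confounds treatment with variation of size $h^s$ in the means, which is harmless only if $h^s\lesssim T^{-1/2}$. The allocation must therefore be learned down to scale $T^{-1/(2s)}$, at a cost of $T^{d/(2s)}$ parameters. Below that scale, tilting replaces learning, down to the spacing $T^{-1/d}$ between units.

### 4.2 Regret of A2IPW Experiments

**Theorem 2 (Cost of learning the nuisance functions).** The minimax regret over A2IPW experiments is of order $T^{-2(s\wedge\beta)/(2(s\wedge\beta)+d)}$. Under any design, every estimator of $\pi^*$ has worst-case squared $L^2$ risk at least $cT^{-2\beta/(2\beta+d)}$.

For $s\le d$, Theorems 1 and 2 give the following comparison.

| Regime | Minimax regret | Best A2IPW regret |
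|---|---|---|
| $s<\beta$ | $T^{-2\beta/(2\beta+d)}+T^{-2s/d}$ | $T^{-2s/(2s+d)}$ |
| $\beta\le s\le\beta+d/2$ | $T^{-2\beta/(2\beta+d)}$ | $T^{-2\beta/(2\beta+d)}$ |
| $s>\beta+d/2$ | $T^{-1+d/(2s)}+T^{-2\beta/d}$ | $T^{-2\beta/(2\beta+d)}$ |

For example, take $d=s=4$ and Lipschitz variances. The minimax regret is $T^{-1/2}$, although the squared error in $\pi^*$ cannot be made uniformly smaller than order $T^{-1/3}$.

### 4.3 Efficiency without a Consistent Allocation

Divide $[0,1]^d$ into dyadic strata of volume in $[m_0/T,2^dm_0/T)$, so that each has a bounded expected number of units. Let $\mathcal P_T'$ be the model in which Assumption 1(4) is replaced by the following condition: $v_a$ is constant on each stratum, with arbitrary values in $[1/2-\omega_0,1/2+\omega_0]$.

**Theorem 3 (First-order separation).** Let $s>d/2$. There are constants $m_0,\omega_0,c>0$ such that:

1. a tilted experiment satisfies $\sup_{\mathcal P_T'}R_T\le T^{-c}$;
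2. under any design, every estimator of $\pi^*$ has worst-case squared $L^2$ risk at least $c$;
3. every A2IPW experiment satisfies $\sup_{\mathcal P_T'}R_T\ge c$.

### 4.4 Necessity of Favoring the Less Noisy Arm

We measure a design's preference for the noisier arm by
$$\Gamma(P)=\frac1T\sum_t\mathbb E_P\big[v_{A_t}(X_t)-v_{1-A_t}(X_t)\big].$$
The Neyman allocation has $\Gamma(P)=\mathbb E(\sigma_1-\sigma_0)^2\ge0$, and fair coins have $\Gamma(P)=0$.

**Theorem 4 (Necessity of the reversal).** Let $\beta<d/2$. There is $c>0$ with the following property. If a design satisfies $\Gamma(P)\ge-cT^{-2\beta/(2\beta+d)}$ for all $P\in\mathcal P$, then with any estimator,
$$\sup_{\mathcal P}R_T\ge cT^{-2\beta/(2\beta+d)}.$$

Thus, in the last row of the table, every rate-optimal design has $\Gamma(P)<0$ for some $P$. Theorems 2–4 are proved in Appendix E.

## 5 Conclusion

Attaining the Neyman variance can be easier than learning the Neyman allocation, both in rate and at first order. When the means are smooth, an optimal experiment follows Neyman's rule at coarse scales and reverses it at fine scales.

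One range remains open. Our bounds do not match when $s>\max(d,\beta+d/2)$ and $\beta>sd/(2s+2d)$. There, both are $o(T^{-1/2})$, and our analysis loses in bounding the covariance between the sampling error and the tilt's bias. The experiments also use the constants of Assumption 1, and we have not optimized their numerical constants or the running time of the balancing step.

## References

- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Chen, F., Ge, S., Qian, J. and Harshaw, C. (2025). Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.
- Cook, T., Mishler, A. and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. *CLeaR*.
- Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.
- Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.
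- Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA* 87.
- Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.
- Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *JBES* 29.
- Kato, M., Ishihara, T., Honda, J. and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
- Kulkarni, J., Reis, V. and Rothvoss, T. (2024). Optimal online discrepancy minimization. *STOC*.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
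- Li, J., Simchi-Levi, D. and Zhao, Y. (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.
- Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Neopane, O., Ramdas, A. and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341.
- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Noarov, G., Fogliato, R., Bertran, M. and Roth, A. (2025). Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

# Appendix

## A Preliminaries

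On a cube $Q$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P(\cdot\mid X\in Q))$, and let $\Pi$ be the projection on $\mathcal F$. We use three standard facts.

**(F1)** On $\mathcal F$, the norms $\|\varphi\|_\infty$, $\|\varphi\|$ and $\max_i|\langle\varphi,\varphi_i\rangle|$ are equivalent, uniformly in $Q$ and $P$. In particular, $\Pi$ is bounded in the supremum norm.

**(F2)** Consider indicators of a VC class, or a bounded class that is Lipschitz in a bounded finite-dimensional parameter. The supremum deviation of an average of $N$ i.i.d. terms has second moment $O(1/N)$ (van der Vaart and Wellner, 1996, Section 2.14).

**(F3)** Suppose that at most $CN$ points satisfy $\sum_i\varphi^2(x_i)\ge cN\|\varphi\|_\infty^2$ on $\mathcal F$. If the responses are independent and bounded, with means within $\rho$ of $\varphi_0\in\mathcal F$, then least squares satisfies $\mathbb E\|\widehat\varphi-\varphi_0\|_\infty^2\lesssim1/N+\rho^2$.

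**Lemma 1.** Let $O_t=(X_t,Y_t(0),Y_t(1),U_t)$. Let $O_t^Q$ equal $O_t$ if $X_t\in Q$ and a fixed symbol otherwise. Suppose that each block has probability $p_Q\le1/2$ and that $F_Q$ is a function of $(O_t^Q)_{t\le T}$. Then $\operatorname{Var}\sum_QF_Q\le3\sum_Q\operatorname{Var}F_Q$.

*Proof.* Put $o_Q=p_Q/(1-p_Q)$. Up to a constant, a function of $O_t^Q$ is a variable $Z$ that vanishes off $Q$, so $\operatorname{Var}Z\ge(\mathbb EZ)^2/o_Q$. For such variables in distinct blocks, $\operatorname{Cov}(Z,Z')=-\mathbb EZ\,\mathbb EZ'$. The maximal correlation of $O_t^Q$ and $O_t^{Q'}$ is therefore at most $\sqrt{o_Qo_{Q'}}$. For a sequence of i.i.d. pairs, the maximal correlation equals that of one pair (Witsenhausen, 1975). Now apply Cauchy–Schwarz and $\sum_Qo_Q\le2$. ∎

**Proposition 1 (Kulkarni, Reis and Rothvoss, 2024, Theorem 1).** There is an online algorithm that, for any fixed sequence of vectors $\Phi_t$ with $\|\Phi_t\|_2\le1$, chooses random signs $\epsilon_t$ such that $\mathbb E\exp\{(w^\top\sum_t\epsilon_t\Phi_t)^2/100\}\le2$ for every unit vector $w$.

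**Lemma 2.** Suppose that the fixed sequence also contains numbers $p_t\in[0,1]\cap2^{-b}\mathbb Z$. One can choose $A_t\in\{0,1\}$ online so that $\mathbb EA_t=p_t$ and
$$\mathbb E\Big(w^\top\sum_t(A_t-p_t)\Phi_t\Big)^2\le100\|w\|_2^2\qquad\text{for all }w.$$

*Proof.* We round bit by bit, as in Lovász, Spencer and Vesztergombi (1986). Run $b$ independent copies of the algorithm, each multiplied by an independent fair sign. In round $t$, go through $i=b,\dots,1$. If the current value of $p_t$ is an odd multiple of $2^{-i}$, give $\Phi_t$ to copy $i$ and add $2^{-i}$ times the returned sign. The input of copy $i$ is fixed given the copies above it, and its increments have conditional mean zero. Minkowski's inequality and $\sum_i2^{-i}\le1$ finish the proof. ∎

**Lemma 3 (van Trees).** For $|\vartheta|\le\vartheta_0\le1$, consider a finite mixture of populations with fixed mixing weights and a common covariate law. Let the outcomes have finite support, with positive probabilities that are smooth in $\vartheta$. Suppose that:

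- all components have the same ATE $\theta(\vartheta)$, with $1\le\theta'\le2$ and $|\theta''|\le C$;
- the marginal law of the data has Fisher information at most $T(1+\eta_1)$;
- all components have $V^*\le\theta'(\vartheta)^2-\eta_2$.

Then, for some $c_\theta\in[1,4]$, the worst-case regret over these populations is at least
$$\eta_2-c_\theta\{\eta_1+C/(T\vartheta_0^2)\}.$$

*Proof.* Give $\vartheta$ the density $\varpi=\vartheta_0^{-1}\cos^2(\pi\vartheta/2\vartheta_0)$. Let $\mathcal L_\vartheta$ be the marginal likelihood, and put $Z=\partial_\vartheta(\theta'\varpi\mathcal L_\vartheta)/(\varpi\mathcal L_\vartheta)$. Integration by parts gives $\mathbb E[(\widehat\theta-\theta)Z]=\mathbb E\theta'^2=:c_\theta$. Also, $\mathbb EZ^2\le c_\theta\{T(1+\eta_1)+C\vartheta_0^{-2}\}$. Apply Cauchy–Schwarz and $1/(1+x)\ge1-x$. ∎

## B Analysis of the Tilted Experiment

The contribution of a batch to $T(\widehat\theta-\theta)$ is $M+B$, where
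$$M=\sum_t\big\{\tau(X_t)-\theta+S_t\gamma_t(Y_t-f_{A_t}(X_t))\big\},\qquad B=\sum_t\big\{S_t\gamma_tf_{A_t}(X_t)-\tau(X_t)\big\}.$$
The weights and assignments do not use the outcomes of their own batch. Hence $M$ has mean zero given the earlier batches, and
$$\mathbb EM^2=n\operatorname{Var}\tau(X)+\mathbb E\sum_t\gamma_t^2v_{A_t}(X_t).\tag{6}$$
Define
$$\lambda=\frac{\pi_0}{\bar W}\,\nu\,2^{1-\nu}\binom{\nu-1}{(\nu-1)/2}.$$
This is the slope of $z\mapsto\pi_0\operatorname{Maj}(z/\bar W,\dots,z/\bar W)$ at zero, and it tends to infinity with $\nu$. We also allow a batch to use $u\equiv0$. For such a batch, set $\lambda=0$ and $\alpha=0$ below.

**Lemma 4.** There is a constant $C_0$ such that, for every odd $\nu$, there are $m$ and $\omega>0$ with the following property. Suppose that Assumption 1(1)–(3) holds, and that:

- each $v_a$ has oscillation at most $\omega$ on each block;
- if the tilt is used, each $v_a$ is within $\alpha\le1$ of an element of $\mathcal F$ on each cell;
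- $k\ge2\bar c$, $n/k$ exceeds a fixed positive power of $T$, and $\rho=k^{-s/d}$ satisfies $n\rho^2\le1$.

Put $\mathcal E=k+n\alpha^2$. There is a number $\mathcal D\ge0$, depending only on $P$ and the blocks, such that
$$\mathbb EM^2\le nV^*+(C_0-\lambda)n\mathcal D+C\mathcal E,$$
$$\mathbb EB^2\le Cn\rho^2(n\mathcal D+\mathcal E),\qquad\operatorname{Var}B\le C\,\frac{n\rho^2}{k}\,(n\mathcal D+\mathcal E).$$

*Proof.* In this proof, $C$ may depend on $(\nu,m,\omega)$, whereas the constants in $\lesssim$ and $O(\cdot)$ do not. Fix a block $Q$. Put $N=nP(X\in Q)\asymp n/k$ and $\eta=1/N+\alpha^2$.

**Step 1: Population weights.** Define $\Phi_a(g)=\Pi[v_aG^2/g_a^2-G]$. Let $\bar v_a=\bar\sigma_a^2$ be the value of $v_a$ at the center of $Q$, and put $\bar g_a=\bar\sigma_a(\bar\sigma_1+\bar\sigma_0)$. At $(\bar g,\bar v)$, the map inside the brackets vanishes. Its Jacobian in $g$ is
$$\mathsf J=\begin{pmatrix}1-2/\bar q_1&1\\1&1-2/\bar q_0\end{pmatrix},\qquad\det\mathsf J=\frac{2}{\bar q_1\bar q_0}\ge8.$$
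On the ball $\|g-\bar g\|_\infty\le\kappa$ in $\mathcal F^2$, (F1) gives
$$\|\Phi(g)-\Phi(g')-\mathsf J(g-g')\|_\infty\lesssim(\kappa+\omega)\|g-g'\|_\infty,\qquad\|\Phi(\bar g)\|_\infty\lesssim\omega.$$
Fix $\kappa$ small. For all small $\omega$, the map $g\mapsto g-\mathsf J^{-1}\Phi(g)$ is a contraction of this ball. Its fixed point $g^*$ satisfies $\Phi(g^*)=0$ and $\|g^*-\bar g\|_\infty\lesssim\omega$. Throughout the ball,
$$\|g-g^*\|_\infty\lesssim\|\Phi(g)\|_\infty.\tag{7}$$
Let $D=v_1/q_1^{*2}-v_0/q_0^{*2}$. Then
$$\Pi D=0,\qquad\|D\|_\infty\lesssim\omega.\tag{8}$$
Define $\mathcal D=\mathbb ED^2(X)$, with $D$ constructed in every block.

**Step 2: Estimated weights.** From now on, $g,G,q_a$ are the fitted functions. Put
$$\Delta=\alpha+\|g-g^*\|_\infty+\max_a\|\widehat f_a-f_a\|_\infty.$$
Bernstein's inequality for the Gram matrix and (F3) give $\mathbb E\|\widehat f_a-f_a\|_\infty^2\lesssim1/N+\rho^2\lesssim1/N$. Given fold 1, the conditional mean of $e^2$ is $v_a+(\widehat f_a-f_a)^2$.

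For small $\omega$, Chebyshev's inequality gives $\|\widetilde g-\bar g\|_\infty\le\kappa/4$ except with probability $O(1/N)$. On this event, the search set contains $g^*$ and lies in the ball of Step 1. By (F2), criterion (3) is uniformly close on that ball to $\max_{a,i}|\langle\varphi_i,\Phi_a\rangle|$, with an error of second moment $O(1/N)$. Comparing the minimizer with $g^*$ and using (7), we obtain $\mathbb E\Delta^2\lesssim\eta$.

Put $\delta_a=v_a/q_a^2-G$. Since the fitted functions are bounded and bounded away from zero,
$$\delta_1-\delta_0=D+O(\Delta),\qquad\|\Pi\delta_a\|\lesssim\Delta,\qquad\|\delta_a\|_\infty+\operatorname{osc}(1/q_a)\lesssim\omega+\Delta.\tag{9}$$

**Step 3: The tilt.** Let $\bar u(x)$ be the mean of $u(x)$ given folds 1 and 2. Condition further on the covariates and uniforms of fold 3. On a complete cell, the $W_l(x)$ are then independent with means $D(x)+O(\Delta)$. The function $\operatorname{Maj}$ is multilinear and odd, so the conditional mean of $u$ is within $C_\nu(|D|^3+\Delta)$ of $-\lambda D$.

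The probability that a cell is incomplete tends to zero as $m\to\infty$, uniformly over cells and populations. We can therefore choose $m$ large and $\omega$ small so that
$$\lambda\omega\le1,\qquad|\bar u+\lambda D|\le|D|+C\Delta.\tag{10}$$

Let $\varphi=O(1)$ be any function determined by folds 1 and 2. Resampling one round of fold 3 affects $Q$ with probability $O(1/k)$. It changes $u$ on at most two cells, and so changes $\langle u,\varphi\rangle$ by at most $C/N$. The Efron–Stein inequality gives $\mathbb E\langle u-\bar u,\varphi\rangle^2\le C/N$. With (10),
$$\mathbb E\langle u,\varphi\rangle^2\lesssim\lambda^2\mathbb E\langle D,\varphi\rangle^2+\|D\|^2+C\eta.\tag{11}$$

Sums below run over the units of the batch in $Q$. Define
$$I_a(\varphi)=\sum_t\Big(\frac{\mathbb 1[A_t=a]}{q_a(X_t)}-1\Big)\varphi(X_t).$$
Given the past, this has mean $\pm N\langle u,\varphi/q_a\rangle$ and variance $O(N)$. Thus
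$$\mathbb EI_a(\varphi)^2\le CN^2(\|D\|^2+\eta).\tag{12}$$
If $\varphi=\varphi_i$ or $\varphi=\varphi_i\delta_a$, then (8) and (9) give $|\langle D,\varphi/q_a\rangle|\lesssim(\omega+\Delta)\|D\|$. For these functions, (11) and $\lambda\omega\le1$ give the sharper bound
$$\mathbb EI_a(\varphi)^2\lesssim N^2(\|D\|^2+C\eta).\tag{13}$$
Here the coefficient of $\|D\|^2$ does not grow with $\lambda$.

**Step 4: The variance.** On a regular block, (4) reads $\sum_{A_t=a}\psi_a\varphi/q_a^2=-I_a(\varphi)$ for $\varphi\in\mathcal F$. Hence
$$\|\psi_a\|_\infty\lesssim\max_i|I_a(\varphi_i)|/N.\tag{14}$$
In particular, all weights are bounded. Since $v_a/q_a^3=g_a/q_a^2+\delta_a/q_a$, a regular block satisfies
$$\sum_t\gamma_t^2v_{A_t}=\sum_t\frac{v_{A_t}}{q_{A_t}^2}-2\sum_aI_a(g_a)+2\sum_a\sum_{A_t=a}\frac{\psi_a\delta_a}{q_a}+O\Big(N\max_a\|\psi_a\|_\infty^2\Big).$$
On other blocks, only the first term is present.

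The second term vanishes identically, because $g_1/q_1=g_0/q_0=g_1+g_0$. This cancellation is the reason for the ratio form of $q_a$.

For the third term, write $\sum_{A_t=a}\varphi_i\delta_a/q_a=I_a(\varphi_i\delta_a)+\sum_t\varphi_i\delta_a$. By (9), the last sum has second moment $O(N^2\eta)$. By (13), (14) and Cauchy–Schwarz, the third and fourth terms have expectation $O(N(\|D\|^2+C\eta))$.

Given folds 1 and 2, the first term has mean
$$N\big\{\langle1,v_1/q_1+v_0/q_0\rangle+\langle\bar u,\delta_1-\delta_0\rangle\big\}.$$
The last term of (1) is $O((\delta_1-\delta_0)^2)$. By (9) and (10), $\langle\bar u,\delta_1-\delta_0\rangle\le(2-\lambda)\|D\|^2+C\Delta^2$. Altogether,
$$\mathbb E\sum_t\gamma_t^2v_{A_t}\le N\big\{\|\sigma_1+\sigma_0\|^2+(C_0-\lambda)\|D\|^2+C\eta\big\},$$
with $C_0$ independent of $\nu$. Summing over blocks and using (6) proves the first claim.

**Step 5: The remainder.** Let $B_Q$ be the part of $B$ from $Q$. On $Q$, write $f_a$ as a polynomial in $\mathcal F$ plus a remainder $r_a=O(\rho)$. On a regular block, (4) removes the polynomial, so
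$$B_Q=\sum_a(2a-1)\Big\{I_a(r_a)+\sum_{A_t=a}\psi_ar_a/q_a^2\Big\}.$$
For small $c_0$, the block is irregular with probability $O(e^{-cN})$. This follows from Bernstein's inequality for its count and for the Gram matrices of its forced units. On that event, $|B_Q|$ is at most a constant times the count. Because $N$ is a power of $T$, (12) and (14) yield
$$\mathbb EB_Q^2\le C\rho^2N^2(\|D\|^2+\eta).$$
Therefore $\sum_Q\mathbb EB_Q^2\le C(n\rho^2/k)(n\mathcal D+\mathcal E)$. Cauchy–Schwarz gives the bound on $\mathbb EB^2$. Since the fits use only forced units in $Q$, the variable $B_Q$ is a function of $(O_t^Q)_t$. Lemma 1 gives the bound on $\operatorname{Var}B$. ∎

We now fix $\nu$ so that $\lambda\ge2C_0+2$, and index the quantities of Lemma 4 by the batch $j\ge1$.

**Lemma 5.** Suppose that Lemma 4 applies to every batch $j\ge1$, that $\sum_j(C_0+1-\lambda_j)n_j\mathcal D_j\le0$, and that $\sum_jn_j\rho_j^2$ is below a sufficiently small constant. Then
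$$TR_T\le C\Big(T_0+\sum_j\mathcal E_j+T\sum_j\frac{n_j\rho_j^2}{k_j}\Big).$$

*Proof.* Let $M$ and $B$ now denote totals over batches. Include the whole error of batch 0 in $M$; it has mean zero and variance at most $4T_0$. Put $\mathcal S=\sum_j(n_j\mathcal D_j+\mathcal E_j)$. By orthogonality of the batches,
$$\mathbb EM^2\le TV^*-\mathcal S+C\Big(T_0+\sum_j\mathcal E_j\Big),$$
and also $\mathbb EM^2\le CT$. The Minkowski and Cauchy–Schwarz inequalities give $\mathbb EB^2\le C\mathcal S\sum_jn_j\rho_j^2\le\mathcal S/2$. Since $\mathbb EM=0$,
$$2\mathbb E[MB]\le C\sqrt{T\operatorname{Var}B}\le C\Big(T\mathcal S\sum_j\frac{n_j\rho_j^2}{k_j}\Big)^{1/2}\le\frac{\mathcal S}2+CT\sum_j\frac{n_j\rho_j^2}{k_j}.$$
Adding the three bounds cancels $\mathcal S$. ∎

## C Proof of Theorem 1: Upper Bound

### C.1 The Case $s+(s\wedge d)>2\beta+d$

Here $s>d/2$. Use the tilted experiment with
$$K=C_KT^{d/(s+(s\wedge d))},\qquad T_0\asymp K,\qquad k_j\asymp K(n_j/T)^b,\qquad b=\frac{d}{2d+4s}.$$
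Then $n_j/k_j\gtrsim(T/K)^b$, a positive power of $T$. Since $b<d/(2s)$, we have $\min_jk_j\to\infty$, so the oscillation condition holds for large $T$. We may take $\alpha_j\lesssim n_j^{-\beta/d}$.

Summing geometric series gives
$$\sum_jk_j\lesssim K,\qquad\sum_jn_j\rho_j^2\lesssim TK^{-2s/d},\qquad T\sum_j\frac{n_j\rho_j^2}{k_j}\lesssim T^2K^{-1-2s/d}.$$
The second quantity is small for large $C_K$, because $K\ge C_KT^{d/(2s)}$. The third is $O(K)$, because $K\ge T^{d/(s+d)}$. Finally, $\sum_jn_j\alpha_j^2\lesssim T^{1-2\beta/d}+\log T$. Lemma 5 gives $R_T\lesssim K/T+T^{-2\beta/d}$, as required.

### C.2 The Remaining Case

It suffices to show that, for all $s$ and $\beta$, the balanced experiment has
$$R_T\lesssim T^{-2\beta/(2\beta+d)}+T^{-2s/d}.\tag{15}$$
Take $T_0$ of large constant order.

**Step 1: Assignment.** Consider a batch of size $n$. Suppose that $q_1\in[c,1-c]$ is determined by the past and rounded to a dyadic grid of mesh at most $1/T$. Choose $l_*$ with $2^{l_*d}\asymp n$. Let $\varphi^{(l)}(x)$ list the rescaled monomials of all dyadic cubes of side $2^{-l}$, each set to zero outside its cube. With $\mathbf e_t$ the $t$-th unit vector of $\mathbb R^n$, put
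$$\Psi_t=\Big(\big(\varphi^{(l)}(X_t)/(l_*-l+1)\big)_{0\le l\le l_*},\ \mathbf e_t\Big).$$
These vectors have bounded norm. Conditionally on the past and the batch covariates, apply Lemma 2 to $p_t=q_1(X_t)$ and to a constant multiple of $(\Psi_t/q_1(X_t),\Psi_t/q_0(X_t))$. The resulting rule is online.

Telescope the Taylor approximations of $f_a$ across levels, and assign the final remainder to the coordinates $\mathbf e_t$. This gives $f_a(X_t)=w_a^\top\Psi_t$ with
$$\|w_a\|_2^2\lesssim\sum_{l\le l_*}(l_*-l+1)^22^{l(d-2s)}+n^{1-2s/d}\lesssim n^{1-2s/d}+\log^3n.$$
The error of the batch is
$$\sum_t(\tau-\theta)+\sum_t\frac{S_t(Y_t-f_{A_t})}{q_{A_t}}+\sum_t(A_t-q_1)\Big(\frac{f_1}{q_1}+\frac{f_0}{q_0}\Big).$$
Given the past, the three sums are centered and orthogonal. By (1) and Lemma 2, the error has second moment at most
$$nV^*+C\big\{n\,\mathbb E(q_1-\pi^*)^2(X)+n^{1-2s/d}+\log^3n\big\}.\tag{16}$$
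The coordinates $\mathbf e_t$ also ensure that $\operatorname{Var}(\sum_tc_tA_t)\lesssim\sum_tc_t^2$, given the past and the covariates.

**Step 2: Variance estimation.** From a completed batch of size $n$, form $k\asymp n^{d/(2\beta+d)}$ blocks and put $N=n/k$. Use cells of volume of order $m/n$, with $m$ a large constant. In each cell, split the arm-$a$ units in order of arrival into groups of $2J+1$, discarding at most $2J$.

Within a group, choose a basis of maximal volume among the vectors $(\varphi_i(X_t))_{i\le J}$ for their span. Remove it, and choose a second such basis from the remaining vectors. At least one unit remains; call the first the *anchor*. By Cramer's rule, each basis represents the anchor's vector with coefficients in $[-1,1]$.

Applying these coefficients to the outcomes gives two predictions $Y',Y''$ of the anchor's outcome $Y$. Given the covariates and assignments, $Y,Y',Y''$ are independent, and the predictions have bias $O(n^{-s/d})$. As in double cross-fitting (Newey and Robins, 2018), consider the product $(Y-Y')(Y-Y'')$. These products are bounded and conditionally independent across groups, with means $v_a(X_{\rm anchor})+O(n^{-2s/d})$.

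By Chebyshev's inequality, except with probability $O(1/N)$, a block contains at most $CN$ units and at least $cN$ of each arm. It discards $O(N/m)$ of them, so for large $m$ it has at least $c'N$ anchors per arm.

By compactness, the relative volume of $\{|\varphi|\le\delta\|\varphi\|_\infty\}$ tends to zero with $\delta$, uniformly over nonzero $\varphi\in\mathcal F$. These sets form a VC class. For small fixed $\delta$, (F2) shows that none contains more than $c'N/2$ units, except with probability $O(1/N)$. Hence the anchors satisfy the design condition of (F3), however they were selected.

Regress the products on $\mathcal F$ in each block and truncate to $[\underline v,1]$. By (F3),
$$\mathbb E(\widehat v_a-v_a)^2(X)\lesssim n^{-2\beta/(2\beta+d)}+n^{-4s/d}.\tag{17}$$
The rounded plug-in estimate of $\pi^*$ obeys the same bound. Use it in the next batch and sum (16) over batches to obtain (15). ∎

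## D Proof of Theorem 1: Lower Bound

Let $\operatorname{Tri}(\mu,v)$ be the law on $\{-1,0,1\}$ with mean $\mu$ and variance $v$, for $(\mu,v)$ near $(0,1/2)$. Starting from $\operatorname{Tri}(w,1/2+z)$ at $\vartheta=0$, solve
$$\partial_\vartheta\log p(y)=(y-\mu)/\sigma,$$
where $\mu$ and $\sigma^2$ are the mean and variance of the current law. Denote the solution by $p_\vartheta(w,z)$. It is smooth near the origin, has Fisher information one in $\vartheta$, and satisfies $\partial_\vartheta\mu=\sigma$. At $w=z=0$,
$$\mu_w=1+O(\vartheta),\quad\mu_z=O(\vartheta),\quad\sigma_z=2^{-1/2}+O(\vartheta),\quad\sigma_w=O(\vartheta).\tag{18}$$

Let $X$ be uniform. Divide $[0,1]^d$ into cubes of side $h$, with $1/h$ an even integer, and put $N=Th^d$. Let $b_i$ be a fixed smooth nonzero bump with values in $[0,1]$, rescaled to the interior of cube $i$. Fix any experiment, and regard its randomization as part of the data.

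### D.1 The First Term

**Step 1: The mixture.** Pair the cubes. Independently for each pair $\{i,i'\}$, draw $(\xi_i,\zeta_i,\xi_{i'},\zeta_{i'})$ uniformly from the eight sign vectors with product $-1$. These four signs are centered and pairwise uncorrelated. Let $N\ge1$ and $\varepsilon^2=\delta/N$, for a small constant $\delta$. Put
$$z=\varepsilon\sum_i\xi_ib_i,\qquad w=\vartheta_0\varepsilon\sum_i\zeta_ib_i.$$
For $|\vartheta|\le\vartheta_0$, with $\vartheta_0$ small, let
$$Y(1)\mid X\sim p_\vartheta(w,z),\qquad-Y(0)\mid X\sim p_\vartheta(-w,-z).$$

Both $\tau$ and $\sigma_1+\sigma_0$ are even functions of $(w,z)$. The integral of $\tau$ over cube $i$ therefore depends on the signs only through $\xi_i\zeta_i$. Each pair contains both values of this product, so $\theta(\vartheta)$ does not depend on the signs. Moreover, $\theta'=\mathbb E(\sigma_1+\sigma_0)$. Both even functions have oscillation $O(\varepsilon^2)$, so $V^*=\theta'^2+O(\varepsilon^4)$.

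**Step 2: Information loss.** Let $\ell$ be the score for $\vartheta$ when the signs are known. Each observation has information one in either arm, so $\mathbb E\ell^2=T$. The marginal score is $\mathbb E[\ell\mid\text{data}]$, and the marginal information is
$$T-\mathbb E\operatorname{Var}(\ell\mid\text{data}).$$
The design factors cancel from the posterior, so the pairs remain independent given the data. The conditional variance is thus a sum over pairs.

Fix a pair, and let $n_*$ be its number of units. With $\mu,\sigma$ and their derivatives evaluated at $(\vartheta,0,0)$, put
$$Z_i=\sum_tS_tb_i(X_t)(S_tY_t-\mu),\qquad H_i=\sum_tS_tb_i(X_t).$$
By Taylor's theorem, the pair's contribution to $\ell$ is a term free of the signs, minus $\sum_i(\xi_i\mathsf a_i+\zeta_i\mathsf b_i)$, plus $O(\varepsilon^2n_*)$. Here
$$\mathsf a_i=\varepsilon\Big(\frac{\sigma_zZ_i}{\sigma^2}+\frac{\mu_zH_i}{\sigma}\Big),\qquad\mathsf b_i=\vartheta_0\varepsilon\Big(\frac{\sigma_wZ_i}{\sigma^2}+\frac{\mu_wH_i}{\sigma}\Big).$$
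The design controls $H_i$, but it cannot use this to cancel both coefficients. Indeed, by (18), $\mu_z/(\vartheta_0\mu_w)$ is bounded, and
$$\mathsf a_i-\frac{\mu_z}{\vartheta_0\mu_w}\mathsf b_i=\frac{\varepsilon}{\sigma^2}\Big(\sigma_z-\frac{\mu_z\sigma_w}{\mu_w}\Big)Z_i.$$
Thus $\mathsf a_i^2+\mathsf b_i^2\ge c\varepsilon^2Z_i^2$. Under the uniform law on the eight sign vectors, the pair's score has standard deviation at least
$$c\varepsilon|Z_i|-C\varepsilon^2n_*.\tag{19}$$

Given the true signs, $Z_i=\widetilde Z_i+O(\varepsilon n_*)$, where $\widetilde Z_i$ is a martingale with $\mathbb E\widetilde Z_i^2\ge cN$. Burkholder's inequality gives $\mathbb E\widetilde Z_i^4\le C\,\mathbb En_*^2\le CN^2$. By the Paley–Zygmund inequality, $|\widetilde Z_i|\ge c_1\sqrt N$ with probability at least $c_1$, where $c_1$ does not depend on $\delta$. By Markov's inequality, $n_*\le8N/c_1$ except with probability $c_1/4$.

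The log-likelihood ratio of any sign vector against the true one is a sum of $n_*$ terms of size $O(\varepsilon)$, with conditional means $O(\varepsilon^2)$. Its second moment is $O(\varepsilon^2N+\varepsilon^4N^2)=O(\delta)$. For small $\delta$, all eight posterior probabilities are therefore at least $1/16$, except with probability $c_1/4$. When they are, the posterior variance is at least half the uniform variance.

With probability at least $c_1/2$, these three events hold together. Then (19) is at least $\varepsilon\sqrt N(cc_1-C\sqrt\delta/c_1)$. Fix $\delta$ small and sum over the $h^{-d}/2$ pairs. The marginal information is at most $T(1-c_2\varepsilon^2)$.

**Step 3: Choice of scales.** Take $\vartheta_0^2=C_2/(T\varepsilon^2)$ with $C_2$ large. Lemma 3 gives regret at least $c\varepsilon^2-C\varepsilon^4$.

It remains to check Assumption 1. The mean of $p_\vartheta(w,z)$ equals $w$ plus $\vartheta$ times a smooth function. Hence $f_a$ has $s$-Hölder norm $O(\vartheta_0+\vartheta_0\varepsilon h^{-s})$. The variance $v_a$ is a constant near $1/2$ plus a function of $\beta$-Hölder norm $O(\varepsilon h^{-\beta})$. Choose
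$$h\asymp C_3T^{-1/\max(2\beta+d,\,2s)}.$$
Then $N\to\infty$ and $\vartheta_0^2=C_2h^d/\delta\to0$. The quantities
$$\vartheta_0\varepsilon h^{-s}=(C_2/T)^{1/2}h^{-s},\qquad\varepsilon^2h^{-2\beta}=\delta/(Th^{2\beta+d})$$
are small when $C_3$ is large. All components therefore lie in $\mathcal P$, and $\varepsilon^2\asymp T^{-1+d/\max(2\beta+d,\,2s)}$.

### D.2 The Second Term

Let $\mu,\sigma^2$ be the mean and variance of $p_\vartheta(0,0)$. Let $z=\varepsilon\sum_i\xi_ib_i$, now with independent fair signs. Consider two families:
$$\text{(V)}\quad S_tY_t\sim\operatorname{Tri}(\mu,\ \sigma^2+S_tz(X_t)),\qquad\text{(M)}\quad S_tY_t\sim\operatorname{Tri}(\mu+S_tz(X_t),\ \sigma^2).$$
In both, $\tau\equiv2\mu$ and $\theta'=2\sigma$. Family (M) lies in $\mathcal P$ if $\varepsilon\le ch^s$, and it has $V^*=\theta'^2$. Family (V) lies in $\mathcal P$ if $\varepsilon\le ch^\beta$, and it has
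$$V^*=2\sigma^2+2\mathbb E\sqrt{\sigma^4-z^2}\le\theta'^2-c_3\varepsilon^2.\tag{20}$$

The marginal information is the sum over $t$ of the expected information in the predictive law of $S_tY_t$. A law on $\{-1,0,1\}$ with first two moments $(\mu,\mu_2)$ has information
$$\mathcal I=\frac{(\dot\mu_2+\dot\mu)^2}{2(\mu_2+\mu)}+\frac{(\dot\mu_2-\dot\mu)^2}{2(\mu_2-\mu)}+\frac{\dot\mu_2^2}{1-\mu_2},$$
where dots denote derivatives in $\vartheta$. For $p_\vartheta(0,0)$ at $\vartheta=0$, we have $(\mu,\mu_2,\dot\mu^2,\dot\mu_2)=(0,\frac12,\frac12,0)$. Along this path, therefore,
$$\mathcal I=1,\qquad\partial\mathcal I/\partial\mu_2=-2+O(\vartheta),\qquad\partial\mathcal I/\partial\dot\mu_2=O(\vartheta).\tag{21}$$

Let $X_t$ lie in cube $i$, which contains $m_t$ earlier units, and put $\chi_t=\varepsilon S_tb_i(X_t)$. The posterior mean of $\xi_i$ is $\widehat\xi_t=\tanh(\Lambda_t/2)$, where $\Lambda_t$ is the log-likelihood ratio from those units. The predictive moments are
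$$\text{(V)}\quad(\mu,\ \mu_2+\chi_t\widehat\xi_t),\qquad\text{(M)}\quad(\mu+\chi_t\widehat\xi_t,\ \mu_2+\chi_t^2+2\mu\chi_t\widehat\xi_t).\tag{22}$$
Each term of $\Lambda_t$ and of $\dot\Lambda_t$ is $O(\varepsilon)$, so $|\widehat\xi_t|+|\partial_\vartheta\widehat\xi_t|\lesssim\varepsilon m_t$.

Take $\vartheta_0$ to be a small constant, and take $N$ of small constant order. Then $\mathbb Em_t^2\lesssim N$. By (21) and (22), the marginal information is at most
$$T(1+CN\varepsilon^2)\ \text{ in (V)},\qquad T(1-c\varepsilon^2+CN\varepsilon^2+C\varepsilon^4)\ \text{ in (M)}.$$
In both cases, Lemma 3 gives regret at least $c\varepsilon^2-C/T$, where we use (20) for (V). Since $h\asymp T^{-1/d}$, we may take $\varepsilon^2\asymp T^{-2\beta/d}$ in (V) and $\varepsilon^2\asymp T^{-2s/d}$ in (M). The term $C/T$ is of smaller order than the bound of Section D.1. This completes the proof of Theorem 1. ∎

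## E Proofs of Theorems 2–4

### E.1 Proof of Theorem 2

For the upper bound, use doubling batches with independent assignments. The proof of (17) applies to such batches. Let $\pi_t$ be the resulting plug-in allocation from the preceding batch. Let $\widehat f_{a,t}$ be its truncated least-squares fit on $k\asymp n^{d/(2s+d)}$ blocks. By (F3), this fit has squared error $O(n^{-2s/(2s+d)})$. Substitution in (2) gives the stated rate.

For the lower bounds, use (V) and (M) at $\vartheta=0$, with $N\ge1$ and $\varepsilon^2N=\delta$ small. The terms of $\Lambda_t$ have conditional means $O(\varepsilon^2)$. Hence
$$\mathbb E[\widehat\xi_t^{\,2}\mid X_t]\le\mathbb E[\Lambda_t^2\mid X_t]\le C\delta\le1/2.$$
In (V), the two possible values of $\pi^*(X_t)$ differ by at least $c\varepsilon b_i(X_t)$. Every prediction of $\pi^*(X_t)$ from the past thus has Bayes squared error at least $c\varepsilon^2$. This includes $t=T+1$.

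In (M), $f_1=f_0=z$, and the same bound holds for the prediction $(1-\pi_t)\widehat f_{1,t}+\pi_t\widehat f_{0,t}$ of $z(X_t)$. Take $h\asymp T^{-1/(2\beta+d)}$ in (V) and $h\asymp T^{-1/(2s+d)}$ in (M), and apply (2). ∎

### E.2 Proof of Theorem 3

Take $\nu,m,\omega$ as in Appendix B, with $\omega\le1/4$, and take $K$ as in Appendix C.1. Set $\omega_0=\omega/2$ and $m_0=2^{d+1}m$. Let $T_0\asymp\sqrt{KT}$, use the same $k\asymp K$ blocks in every batch, and tilt only in the last batch.

Each cell of the last batch lies in a single stratum, so $\alpha=0$. The number $\mathcal D$ is the same in all batches, and the last batch has at least $T/2$ units. Therefore
$$\sum_j(C_0+1-\lambda_j)n_j\mathcal D\le(C_0+1-\lambda/2)T\mathcal D\le0.$$
As in Appendix C.1, $\sum_jn_j\rho_j^2$ is small and $T\sum_jn_j\rho_j^2/k\lesssim K$. Lemma 5 gives
$$R_T\lesssim\sqrt{K/T}+(K/T)\log T.$$
Since $s>d/2$, the ratio $K/T$ is a negative power of $T$. This proves part 1.

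For parts 2 and 3, repeat the argument of Appendix E.1 for family (V). Let $b_i$ be the indicator of stratum $i$, and let $\varepsilon\le\omega_0$ be a small constant. These populations belong to $\mathcal P_T'$, and $N$ is bounded. ∎

### E.3 Proof of Theorem 4

Use family (V) with $h\asymp T^{-1/(2\beta+d)}$, $\varepsilon^2N=\delta$ and $\vartheta_0=\varepsilon$. Since $\beta<d/2$, we have $1/(T\vartheta_0^2)=o(\varepsilon^2)$.

Let $p_+$ and $p_-$ be the laws of an observation under the two values of its cube's sign. They have the same derivative $\dot p$. The corresponding term of $\dot\Lambda_t$ is $\dot p/p_+-\dot p/p_-$, and its conditional mean under $p_\pm$ is
$$-\sum_y\dot p(y)\,\frac{p_+(y)-p_-(y)}{p_\mp(y)}.$$
At $\vartheta=0$, this vanishes because $\dot p$ is odd and $p_\pm$ are even. It is therefore $O(\varepsilon|\vartheta|)=O(\varepsilon^2)$. Consequently, $\varrho_t=|\widehat\xi_t|+|\partial_\vartheta\widehat\xi_t|$ satisfies $\mathbb E\varrho_t^2\lesssim\delta$.

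By (21) and (22), the predictive information in round $t$ is
$$1-2\chi_t\widehat\xi_t+O\big(\varepsilon^2(\varrho_t+\varrho_t^2)\big).$$
Moreover, $\mathbb E[2\chi_t\widehat\xi_t]=\mathbb E[2S_tz(X_t)]=\mathbb E[v_{A_t}(X_t)-v_{1-A_t}(X_t)]$. If $\Gamma(P)\ge-c_4\varepsilon^2$ throughout $\mathcal P$, the marginal information is thus at most
$$T\{1+(c_4+C\sqrt\delta)\varepsilon^2\}.$$
By (20) and Lemma 3, the worst-case regret is at least
$$\{c_3-4c_4-C\sqrt\delta-o(1)\}\varepsilon^2.$$
Choose $\delta$ and $c_4$ small. Since $\varepsilon^2\asymp T^{-2\beta/(2\beta+d)}$, the theorem follows. ∎
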